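# ONE SHIFT, EXPONENTIALLY MANY CIRCUITS: A LIMIT ON THE KIRCHHOFF LAW FOR BALANCED ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mass-constrained partition responds to an infinitesimal shift like a resistor network on its adjacency graph. A finite shift changes that graph, and one may hope to follow it by rebuilding the network at each change. We show that this can take exponentially many networks. For the uniform density on the unit square and quadratic costs, we construct $K$ prototypes whose equal-mass partition passes through $2^{K/8-O(1)}$ different adjacency graphs while one cell hands an arbitrarily small share of its mass to a neighbour at constant rate. No straight shift of the target masses in the square causes more than $2^{O(K)}$ changes, so the worst case is $2^{\Theta(K)}$. In the cube of any dimension $d\ge3$, the construction makes one interface reverse direction $2^{K/8-O(1)}$ times. The prototypes are tightly clustered and the features involved are extremely small. In the square we prove that small features are unavoidable: if all masses stay at least $1/(2K)$, at most $K^{O((\log\log(1/\eta))^2)}$ of the graphs survive an error $\eta$ in the masses.

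## 1 INTRODUCTION

Anonymous (2027) describes boundary motion in a balanced partition by a circuit. Cells are nodes, interfaces are resistors, and a shift injects a current. Their error bound (Theorem 8 there) holds while the diagram keeps its combinatorial type. They also show that the Laplacian is continuous when an interface is born or dies (Proposition 12 there), and such events were harmless in their experiments. This suggests an extension to finite shifts: follow one circuit until the type changes, rebuild it, and continue. Its cost depends on how many circuits a single shift can visit.

We determine this number in the plane, up to the constant in the exponent. It is exponential in the number of cells, even for the uniform square, equal starting masses and a current across a single interface.

The mechanism is a fold. We cut cells off a convex polygon one at a time, so that what remains is a quadrilateral whose shape is described by one number. A cut along its diagonal leaves a triangle with a tiny notch. The notch is at one corner if the number is too large and at another if it is too small. Three more cuts give a new quadrilateral, whose shape parameter decreases with the size of the notch at either corner. Four cells therefore double the number of oscillations. The new quadrilateral is nearly as large as the old one, so the step can be repeated $\Omega(K)$ times with cells of equal mass.

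**Assumptions and scope.** The density is uniform on a square or cube, the costs are quadratic, and the prototypes stay fixed during the shift. The lower bounds are exponential in the number of cells. We make no such claim about the bit length of the prototypes.

**Contributions.**

- **The worst-case number of circuits.** Along a straight shift in the square it is $2^{\Theta(K)}$ (Theorem 2).
- **Exponentially many reversals.** For $d\ge3$, an interface that is present throughout the shift can change direction $2^{\Omega(K)}$ times (Theorem 3).
- **The precision this requires.** In the square, with masses at least $1/(2K)$, the count at mass precision $\eta$ is quasi-polynomial in $K$ and $\log(1/\eta)$ (Theorem 4).

## 2 Related work

**Semi-discrete transport.** Existence of the potentials and the Laplacian form of the mass Jacobian are classical (Aurenhammer et al., 1998; Kitagawa et al., 2019). Stability theorems bound how far cells or maps move (Bansil & Kitagawa, 2022; Wang & Wang, 2026), but do not count changes of the diagram. Partitions by successive hyperplane cuts are known to be limits of power diagrams with the same masses (Bourne et al., 2026, Proposition 2.2). Lemma 5 is the special case we need.

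**Exponential solution paths.** Exponentially many breakpoints occur in minimum-cost flow (Zadeh, 1973), in Wardrop equilibria under growing demand (Klimm & Warode, 2019), and on the SVM and lasso paths (Gärtner et al., 2012; Mairal & Yu, 2012). We borrow their plan of doubling recursively, and follow Mairal & Yu in pairing the example with a bound for approximate paths. Those examples choose the edge costs and capacities, or the data, freely. Here the data are uniform, and every conductance is dictated by a planar tiling with equal areas. We know of no earlier superpolynomial lower bound in this setting.

**Moving diagrams.** The Delaunay triangulation of $K$ points moving along lines at unit speed changes $O(K^{2+\epsilon})$ times (Rubin, 2015). Ni et al. (2016) study capacitated clustering of finitely many moving points. In our setting, a straight path of *potentials* changes type only $O(K^4)$ times (Appendix A.7). The exponential count arises from prescribing the *masses*.

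## 3 Mass-constrained partitions along a straight shift

**Setup and notation.** Let $\mathcal X=[0,1]^d$, and fix distinct prototypes $\mu_1,\dots,\mu_K\in\mathbb R^d$ with $K\ge2$. Potentials $w$, normalised by $w_K=0$, define cells and masses

$$\mathcal C_k(w)=\{x\in\mathcal X:\ \|x-\mu_k\|^2-w_k\le\|x-\mu_j\|^2-w_j\ \ \forall j\},\qquad M_k(w)=|\mathcal C_k(w)|.$$

Two cells are *adjacent* if their interface $B_{ij}=\mathcal C_i\cap\mathcal C_j$ has positive $(d-1)$-dimensional measure.

**Lemma 1** (Known; Aurenhammer et al., 1998; Kitagawa et al., 2019)**.** *For every positive probability vector $m$, exactly one $w$ has $M(w)=m$. Where all masses are positive, $M$ is $C^1$ and the adjacency graph is connected. The Jacobian $L(w)$ is the Laplacian of that graph, with conductances $|B_{ij}|/(2\|\mu_i-\mu_j\|)$.*

Write $G(m)$ for the labelled adjacency graph at masses $m$. In the square, the *type* of a partition consists of this graph and, for each cell, the sides of the square on which it has an edge.

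A *straight shift* is a path $m(t)=m(0)+tb$, $t\in[0,T]$, of positive probability vectors. Along it $w$ is $C^1$ and obeys the circuit law $L\dot w=b$. A *transfer of size $\tau$* is the straight shift

$$m(t)=\tfrac1K\big(\mathbf 1+t(e_i-e_j)\big),\qquad 0\le t\le\tau,$$

where cells $i$ and $j$ are adjacent at $t=0$. Throughout, $C$ denotes a sufficiently large absolute constant. All proofs are in Appendix A.

## 4 How far the circuit can be continued

### 4.1 The number of circuits

**Theorem 2** (Exponential rewiring)**.** *Let $d=2$.*

(a) *For every $K\ge C$ and $\tau\in(0,\frac12]$, there are $K$ prototypes and a transfer of size $\tau$ along which $G(m(t))$ takes at least $2^{K/8-C}$ different values.*

(b) *For any $K$ prototypes and any straight shift, $[0,T]$ is a union of at most $2^{CK}$ intervals, possibly single points, on each of which the type is constant.*

Part (a) exhibits $n\ge K/8-C$ pairs of cells on which all $2^n$ patterns of adjacency and non-adjacency occur. Any continuation that works one combinatorial type at a time needs at least that many steps.

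### 4.2 The direction of one interface

**Theorem 3** (Exponentially many reversals)**.** *Let $d\ge3$, $K\ge C$ and $\tau\in(0,\frac12]$. There are $K$ prototypes, a transfer of size $\tau$, and two cells that stay adjacent throughout it, such that the normal velocity of their interface changes sign at least $2^{K/8-C}$ times.*

The injected current is constant in this example, so every reversal is caused by the changing conductances.

### 4.3 What survives finite precision

Fix a set $F$ of pairs of cells. Call the pattern $G(m(t))\cap F$ *$\eta$-stable* if it equals $G(m')\cap F$ for every positive probability vector $m'$ with $\|m'-m(t)\|_1\le\eta$.

**Theorem 4** (Quasi-polynomially many stable patterns)**.** *Let $d=2$ and $0<\eta\le1/16$. Take any prototypes and any straight shift with all $m_k(t)\ge1/(2K)$. There are potentials $\tilde w(t)$, with all masses positive and $\|M(\tilde w(t))-m(t)\|_1\le\eta$, whose type is constant on each of at most*

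$$K^{C(\log_2\log_2(1/\eta))^2}$$

*intervals covering $[0,T]$. Hence, for each $F$, at most this many patterns are $\eta$-stable at some time.*

The bound does not depend on the separation of the prototypes. It implies that $2^{\Omega(K)}$ patterns can be $\eta$-stable only if $\log\log(1/\eta)=\Omega(\sqrt{K/\log K})$.

## 5 The construction

### 5.1 Peeling

A *cut* with direction $\nu$ removes from a convex body the part where $\langle\nu,x\rangle>a$. The offset $a$ is chosen so that the removed part has a prescribed volume. We call the closure of that part a *piece*, and what is left the *remainder*. Cuts commute with translations.

Unit directions $\nu_1,\dots,\nu_{K-1}$ and masses $m$ define a *peeling* of $\mathcal X$: make the cuts in order, and let the last remainder be piece $K$.

**Lemma 5** (Peelings are limits of partitions)**.** *Put $\mu_k=\theta^k\nu_k$ for $k<K$, and $\mu_K=0$. Let $\theta\downarrow0$ and $m^\theta\to m$, with $m$ positive. Then each cell at masses $m^\theta$ converges in Hausdorff distance to the corresponding piece at masses $m$. For small $\theta$, disjoint pieces give non-adjacent cells, and pieces that meet in positive $(d-1)$-dimensional measure give adjacent cells.*

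### 5.2 Two shapes

We now measure area in cells, so the square has area $K$. A *frame* is a system of affine coordinates in which the triangle

$$\Delta(s)=\{x,y\ge0,\ x+y\le s\}$$

has area $s^2$. Every triangle has this form in some frame.

The *notched triangle* $P_{N,\omega}(\sigma)$ is $\Delta(s)$, with $s=\sqrt{N+\sigma}$, minus a small corner triangle of area $\sigma$. The notch is at $(s,0)$ if $\omega=1$ and at $(0,s)$ if $\omega=0$. Its edge has a fixed direction for each $\omega$. The area of $P_{N,\omega}(\sigma)$ is $N$.

The second shape is the quadrilateral

$$Q_N(p,r)=\Delta(s)\cap\{x/p+py\ge r\},\qquad s=\sqrt{N-3+r^2},$$

where $p>1$ and $0<pr<s$. Its area is $N-3$, and its vertices are

$$V_1=(s,0),\quad V_2=(0,s),\quad V_3=(0,r/p),\quad V_4=(pr,0).$$

We call $V_4V_1$ its *bottom*, and the triangle $V_3V_4V_1$ its *ear*. The ear has area

$$E_N(p,r)=(s-pr)\,r/p.$$

### 5.3 The collector and the rectifier

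The *collector* with parameter $p$ consists of three cuts of unit area. In order, they remove the points with the smallest values of $x/p+py$, of $x$, and of $y$.

**Lemma 6** (Collector)**.** *There is an absolute integer $N_0$ such that the following holds for every $N\ge N_0$, any notch directions and any $\bar\sigma>0$. There are $p\in[\sqrt N/3,\sqrt N/2]$ and $r^*\in(\frac12,\frac45)$ with $E_N(p,r^*)=1$, such that for every small enough compact interval $J$ around $r^*$ and each $\omega\in\{0,1\}$:*

(i) *There are a compact interval $\Sigma_\omega\subset(0,\bar\sigma)$ and a homeomorphism $\rho_\omega:\Sigma_\omega\to J$. For $\sigma\in\Sigma_\omega$, the collector turns $P_{N,\omega}(\sigma)$ into a translate of $Q_N(p,\rho_\omega(\sigma))$.*

(ii) *If $\omega=1$, the notch edge lies on the boundary of the third piece.*

*Statement* (i) *for $\omega=0$ also holds for the unnotched triangle $\Delta(\sqrt{N+\sigma})$, if the second cut has area $1+\sigma$.*

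The *rectifier* is the cut of unit area whose direction is chosen to remove exactly the ear of $Q_N(p,r^*)$. We keep this direction when $r$ varies.

**Lemma 7** (Rectifier)**.** *For $r$ near $r^*$, the rectifier turns $Q_N(p,r)$ into a translate of $P_{N-4,\omega}(\sigma(r))$, in a new frame and with notch directions that do not depend on $r$. Here $\omega=1$ for $r<r^*$ and $\omega=0$ for $r>r^*$. The function $\sigma$ is continuous, vanishes at $r^*$, and is strictly monotone on each side of $r^*$.*

*For $r<r^*$, the notch edge lies on the bottom of $Q_N(p,r)$. For $r>r^*$, the remainder does not meet the line through the bottom.*

A rectifier followed by a collector thus maps two disjoint intervals of shapes onto the same interval of shapes. An adjacency records which of the two was used.

## 6 Discussion, limitations and conclusion

**Positive temperature.** The reversals persist for entropic assignment at a small enough temperature $\varepsilon$. The entropic dual is within $\varepsilon\log K$ of the unregularised dual, which is concave with a unique maximiser. So the potentials converge at each fixed time as $\varepsilon\to0$. The proof of Theorem 3 detects the reversals at finitely many times. The hyperplane on which the two programs are equally likely therefore reverses as often.

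**What is not shown.** Our prototypes cluster at the scales $\theta,\theta^2,\dots$ with $\theta$ very small. We do not know whether well-separated prototypes can behave in the same way. We prove reversals only for $d\ge3$, and the upper bounds only for $d=2$. We give no lower bound in terms of $\eta$, so the exponent in Theorem 4 may be improvable.

**Conclusion.** Continuity of the Laplacian makes each adjacency change mild, but does not keep the changes few. In the square, following them exactly takes $2^{\Theta(K)}$ circuits in the worst case. For masses at least $1/(2K)$, a tolerance in the masses brings the count down to quasi-polynomial.

# A PROOFS

### A.1 LEMMA 5

Cell $k$ is the set on which $f_k$ is the largest of the functions

$$f_k(x)=\theta^k(\langle\nu_k,x\rangle-a_k)\quad(k<K),\qquad f_K=0,$$

for suitable offsets $a_k$. Cells $k$ and $K$ are non-empty, so $f_k$ vanishes somewhere in $\mathcal X$. Hence $|a_k|\le\sqrt d$.

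Pass to a subsequence along which $a_k\to\bar a_k$ for all $k$. Take $x$ off the hyperplanes $\langle\nu_k,x\rangle=\bar a_k$. For small $\theta$, it belongs to the cell of the first $k$ with $\langle\nu_k,x\rangle>\bar a_k$, or to cell $K$ if there is no such $k$. The cells therefore converge in measure to the pieces of the peeling with offsets $\bar a_k$.

These pieces have masses $m$, which determines $\bar a_1,\bar a_2,\dots$ in turn. So the whole family converges, offsets included. For convex bodies with non-empty interior, convergence in measure is equivalent to Hausdorff convergence (Shephard & Webster, 1965). The claim about disjoint pieces follows.

Suppose two pieces meet in positive $(d-1)$-dimensional measure. They cover a ball centred on their common boundary. The concentric ball of half the radius is at positive distance from every other piece. For small $\theta$, that ball is covered by the two cells and contains interior points of both. The hyperplane separating the cells then crosses the ball, so they are adjacent. □

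### A.2 LEMMA 6

Put $s=\sqrt{N+\sigma}$ and $p=\alpha\sqrt N$, with $\alpha\in[\frac13,\frac12]$.

*Equations.* Suppose for now that the cuts are in the following configuration:

- the first cut removes a triangle at the origin;
- the other two cuts both cross the edge created by the first;
- a notch at $(0,s)$ lies within the strip of the second cut;
- a notch at $(s,0)$ lies within the strip of the third cut and misses the first two.

The first cut is then the line $x/p+py=1$. Let the other two be $x=u$ and $y=v$, and set

$$s_1=s-u,\qquad r_1=1-u/p,\qquad s_2=s_1-v,\qquad r=r_1-pv.$$

The remainders after the second and third cuts have areas $N-2$ and $N-3$. With the definitions above, this gives

$$s_1^2=N-2+r_1^2+\omega\sigma,\qquad s_1-pr_1=s-p,\tag{1}$$

$$s_2^2=N-3+r^2,\qquad s_2-r/p=s_1-r_1/p.\tag{2}$$

The final remainder is $(u,v)+Q_N(p,r)$. The unnotched variant satisfies the same equations with $\omega=0$.

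*The case $\sigma=0$.* With $s_1,s_2$ given by the left-hand equations, the right-hand equations become

$$p(1-r_1)(s+s_1)=2-r_1^2,\qquad (r_1-r)(s_1+s_2)/p=1+r_1^2-r^2.$$

For large $N$, the first has a solution $r_1\in(1-4/N,1)$ by the intermediate value theorem. As $N\to\infty$, the second then converges, uniformly in $\alpha$ and $r\in[0,1]$, to

$$2(1-r)/\alpha=2-r^2.$$

The difference of the two sides is strictly decreasing on $[0,1]$, positive at $r=\frac12$ and negative at $r=\frac45$. So for large $N$ there is a solution $r=\rho(p)\in(\frac12,\frac45)$, and it converges uniformly to the root of the limit equation.

This solution satisfies $0<r<r_1<1$, $u>0$, $v>0$, $1<p<s$, $pr_1<s_1$ and $pr<s_2$. It therefore describes cuts in the supposed configuration. A cut is determined by its direction and area, so these are the actual cuts.

The ear area $E_N(p,\rho(p))$ converges to $r/\alpha-r^2$, where $r$ is the limiting root.

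- At $\alpha=\frac13$, the root is $3-\sqrt5$ and the limit is $3\sqrt5-5>1$.
- At $\alpha=\frac12$, the root is $2-\sqrt2$ and the limit is $2\sqrt2-2<1$.

Fix $N_0\ge6$ so that, for all $N\ge N_0$, the preceding statements hold and $E_N(p,\rho(p))-1$ has these signs at the two ends of the range of $p$.

*Small $\sigma$.* The cuts depend continuously on $(p,\sigma)$, the inequalities above are strict, and the notch has diameter $O(\sqrt\sigma)$. By compactness there is $\sigma_0\in(0,\bar\sigma)$ such that the configuration persists for all $p$ in the range and all $\sigma\le\sigma_0$. This gives (ii). Write $r=\rho_\omega(p,\sigma)$, so that $\rho_0(p,0)=\rho_1(p,0)=\rho(p)$.

Since $ps_1>r_1$ and $s_2>pr$, the implicit function theorem applies to (1) and (2). Differentiating in $\sigma$ gives

$$r_1'=\frac{\omega-s_1/s}{2(ps_1-r_1)},\qquad \frac{s_2-pr}{s_2}\,r'=\frac{s_1-pr_1}{s_1}\,r_1'-\frac{\omega p}{2s_1}.$$

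Hence

$$\frac{2s_1(s_2-pr)}{s_2}\,r'=\lambda\Big(\omega-\frac{s_1}{s}\Big)-\omega p,\qquad \lambda=\frac{s_1-pr_1}{ps_1-r_1}.\tag{3}$$

We have $0<\lambda<1$, because the denominator exceeds the numerator by $(p-1)(s_1+r_1)$. The right side of (3) is negative for $\omega=0$. For $\omega=1$ it is less than $1-p<0$. So **both branches $\rho_\omega(p,\cdot)$ decrease strictly from the same value $\rho(p)$.**

*Tuning.* By compactness, choose $\xi>0$ such that

$$\max\{\tfrac12,\ \rho_\omega(p,\sigma_0)\}<\rho(p)-2\xi\qquad\text{for all }p\text{ and both }\omega.$$

Take $\xi$ small enough that $E_N(p,\rho(p)-\xi)-1$ still has opposite signs at the two ends of the range of $p$. Choose $p$ where it vanishes, and put $r^*=\rho(p)-\xi$. For every compact interval $J\subset(r^*-\xi,r^*+\xi)$, the preimage $\Sigma_\omega$ of $J$ under $\rho_\omega(p,\cdot)$ satisfies (i). □

### A.3 LEMMA 7

Translate $Q_N(p,r)$ so that $V_2$ is the origin. The two sides through $V_2$ then lie on fixed rays. Use these rays as axes, and choose the frame $(X,Y)$ in which the triangle $V_1V_2V_3$ at $r=r^*$ is $\Delta(S^*)$, where $S^*=\sqrt{N-4}$. In this frame

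$$V_1=(\beta_1(r),0),\qquad V_3=(0,\beta_0(r)),\qquad \beta_0(r^*)=\beta_1(r^*)=S^*.$$

The functions $\beta_1$ and $\beta_0$ are positive multiples of $s$ and $s-r/p$. Since $ds/dr=r/s$ and $pr<s$, we have $\beta_1'>0>\beta_0'$.

The rectifier keeps $\{X+Y\le S\}$ for some $S=S(r)$. The lines $V_4V_1$ and $V_3V_4$ have fixed directions, and at $r=r^*$ each touches $\Delta(S^*)$ at one vertex only. For $(S,r)$ near $(S^*,r^*)$, they cut from $\Delta(S)$ disjoint corner triangles of areas $k_1(S-\beta_1)_+^2$ and $k_0(S-\beta_0)_+^2$, with constants $k_0,k_1>0$. The area constraint is therefore

$$S^2-k_1(S-\beta_1(r))_+^2-k_0(S-\beta_0(r))_+^2=N-4.$$

The left side is $C^1$. At $(S^*,r^*)$, its derivative in $S$ is positive and its derivative in $r$ is zero. So $S(r)$ is $C^1$ with $S'(r^*)=0$.

Near $r^*$, it follows that $S-\beta_1$ is strictly decreasing and $S-\beta_0$ is strictly increasing. Both vanish at $r^*$. For $r<r^*$, only the notch at $(S,0)$ is present, and its edge lies on the bottom $V_4V_1$. For $r>r^*$, only the notch at $(0,S)$ is present, and $S<\beta_1$ puts $\Delta(S)$ strictly on the inner side of the bottom line. In both cases the notch area $\sigma$ increases strictly with $|r-r^*|$, and $S^2=N-4+\sigma$. □

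### A.4 THEOREM 2(a)

Put

$$N_1=\lfloor K/2\rfloor-1,\qquad N_k=N_1-4(k-1),\qquad n=\lfloor(N_1-N_0)/4\rfloor\ge K/8-C.$$

Begin with $K-N_1$ cuts parallel to a diagonal of the square. Give the last of them area $1-t$ and the others area $1$. The remainder is a triangle of area $N_1+t$, which is $\Delta(\sqrt{N_1+t})$ in a fixed frame.

Continue with $n+1$ collectors, separated by $n$ rectifiers. The second cut of the first collector has area $1+t$, and all other cuts have area $1$. At $t=0$, the two pieces that trade mass share a segment of the hypotenuse. Let $U_k$ be the third piece of collector $k$.

We choose the parameters by induction on $k\le n+1$. At step $k$ we obtain $p_k$, a compact interval $J_k$ around $r_k^*$ on which Lemma 7 applies, and a compact interval $I_\omega\subset(0,\tau)$ for each word $\omega\in\{0,1\}^{k-1}$. They have two properties for $t\in I_\omega$:

1. The remainder after collector $k$ is a translate of $Q_{N_k}(p_k,r_k(t))$, and $r_k:I_\omega\to J_k$ is a homeomorphism.
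2. For each $l<k$, the pieces $U_l$ and $U_{l+1}$ share a segment if $\omega_l=1$, and are disjoint if $\omega_l=0$.

For $k=1$, use the last sentence of Lemma 6, with $\sigma=t$ and $\bar\sigma=\tau$.

For the inductive step, apply the rectifier. By Lemma 7, each half of $J_k$ maps homeomorphically onto an interval of notch areas, and both intervals contain some $[0,\bar\sigma]$. Lemma 6 now supplies $p_{k+1}$, $J_{k+1}$, $\Sigma_0$ and $\Sigma_1$. For $a\in\{0,1\}$, let $I_{\omega a}$ consist of those $t\in I_\omega$ for which the notch is on side $a$ and has area in $\Sigma_a$. Property 1 follows by composing homeomorphisms.

For property 2, note that the bottom of the $k$-th quadrilateral lies on an edge of $U_k$, and $U_k$ lies on the far side of that line. If $a=1$, the notch edge lies on the bottom by Lemma 7, and on the boundary of $U_{k+1}$ by Lemma 6(ii). If $a=0$, the whole remainder after the rectifier misses the line, so $U_{k+1}$ misses $U_k$.

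Finish the peeling with parallel unit cuts. Choose one time in each of the $2^n$ final intervals $I_\omega$. Apply Lemma 5 at these times and at $t=0$. For small $\theta$, the two trading cells are adjacent at $t=0$. At the chosen time in $I_\omega$, the cells corresponding to $U_l$ and $U_{l+1}$ are adjacent exactly when $\omega_l=1$. The $2^n$ graphs are therefore distinct. □

### A.5 THEOREM 2(b)

*Counting types.* Drawn with straight edges on the prototypes, the adjacency graph is crossing-free, because it is contained in the regular subdivision dual to the power diagram (Aurenhammer, 1987). A set of $K$ points carries at most $10^{13K}$ crossing-free straight-line graphs (Ajtai et al., 1982). Collinear points cause no difficulty, since one small perturbation keeps all these graphs crossing-free. Adding the sides of the square, there are at most $(16\cdot10^{13})^K$ types. In each type, the cells have at most $6K+4K=10K$ edges in total.

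*Counting the visits to one type.* Fix a type that occurs. It lists, for each cell, the half-planes that define its edges. Their normals do not depend on $w$, so the vertices and the signed edge lengths $\ell_e(w)$ are affine in $w$. When all $\ell_e(w)>0$, the listed half-planes of cell $k$ intersect in a polygon $\Pi_k(w)$ with exactly these edges. Its area $A_k(w)$ is a quadratic polynomial.

Always $\mathcal C_k(w)\subseteq\Pi_k(w)$. Suppose that all $\ell_e(w)>0$ and $A_k(w)=m_k(t)$ for every $k$. The cells cover the square and $\sum_km_k(t)=1$, so all these inclusions are equalities. Thus the partition at time $t$ has the given type. The converse is immediate.

The times with this type are therefore the points of $[0,T]$ in the projection of the real algebraic set

$$\{(w,t,y):\ A_k(w)=m_k(t)\ \ \forall k,\quad \ell_e(w)\,y_e^2=1\ \ \forall e\}.$$

A real algebraic set defined by polynomials of degree at most $D$ in $v$ variables has at most $D(2D-1)^{v-1}$ connected components (Milnor, 1964). Here $D=3$ and $v\le11K$, so each type occupies at most $5^{11K}$ intervals. Multiplying by the number of types proves the claim. □

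### A.6 THEOREM 3

Make the cuts of Appendix A.4 up to the last collector, extending them as cylinders in the other coordinates. Put $N=N_{n+1}$ and $p=p_{n+1}$, and let $z\in[0,1]$ be the third coordinate. For $t\in I_\omega$, the remainder is a cylinder over a translate of $Q_N(p,r)$, with $r\in J_{n+1}$.

In the coordinates of that quadrilateral, make a unit cut that keeps

$$x+y\le\bar s+\kappa(z-\tfrac12).$$

For $\kappa=0$ it has $\bar s=\sqrt{N-4+r^2}$, which lies strictly between $pr$ and $\sqrt{N-3+r^2}$. Fix $\kappa>0$ so small that $\bar s\pm\kappa/2$ stays between these bounds for all $r\in J_{n+1}$.

The section of the new remainder at height $z$ has area $A(z)=(\bar s+\kappa(z-\frac12))^2-r^2$. Its integral is $N-4$. Hence

$$\bar s^2=N-4+r^2-\frac{\kappa^2}{12},\qquad A(z)=N-4+2\kappa\bar s\,(z-\tfrac12)+\kappa^2\Big((z-\tfrac12)^2-\tfrac1{12}\Big).$$

Make all remaining cuts with direction $e_3$. The last two pieces meet at the height $\zeta$ defined by $\int_0^\zeta A=1$. For fixed $\zeta\in(0,1)$, the only term of this integral that depends on $r$ is $-\kappa\bar s\,\zeta(1-\zeta)$. So $\zeta$ increases strictly with $\bar s$, and hence with $r$.

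It follows that there are two numbers $\zeta^-<\zeta^+$ such that $\zeta$ equals $\zeta^-$ at one endpoint of each $I_\omega$ and $\zeta^+$ at the other. The $2^n$ intervals are disjoint by property 2. Among their endpoints there are therefore $2^n+1$ increasing times at which the two values alternate.

Now pass to the prototypes of Lemma 5. The interface between cells $K-1$ and $K$ lies in the hyperplane $z=a_{K-1}(t)$, and $a_{K-1}$ is $C^1$ by Lemma 1. By Appendix A.1, it converges to $\zeta$ at each of the chosen times. For small $\theta$, its values at those times alternate above and below $(\zeta^-+\zeta^+)/2$. By the mean value theorem, its derivative changes sign at least $2^n-1$ times.

Finally, these two cells are adjacent for all $t\in[0,\tau]$ once $\theta$ is small. Otherwise there would be $\theta\to0$ and $t_\theta\to t$ at which they are not adjacent. At time $t$, the last two pieces are the two sides of a hyperplane through the interior of a convex body. This contradicts Lemma 5. □

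### A.7 THEOREM 4

*One Newton step.* Suppose all $m_k\ge1/(2K)$. Put $\delta=m-M(w)$, and suppose $e=\|\delta\|_1\le1/(2K)$. Since $\delta$ sums to zero, $|\delta_k|\le e/2$, and so $M_k(w)\ge1/(4K)$. By Lemma 1, we can solve $L(w)u=\delta$ with $u_K=0$.

The set $\{(x,w):x\in\mathcal C_k(w)\}$ is convex. By the Brunn–Minkowski inequality, $\sqrt{M_k}$ is concave on the set of potentials for which cell $k$ is non-empty. It lies below its tangent at $w$, so

$$M_k(w+u)\le\Big(\sqrt{M_k(w)}+\frac{\delta_k}{2\sqrt{M_k(w)}}\Big)^2=m_k+\frac{\delta_k^2}{4M_k(w)}\le m_k+K\delta_k^2.$$

This also holds if the cell is empty at $w+u$. Both $M(w+u)$ and $m$ sum to one. Therefore

$$\|M(w+u)-m\|_1=2\sum_k\big(M_k(w+u)-m_k\big)_+\le2K\sum_k\delta_k^2\le Ke^2.\tag{4}$$

*The approximate path.* Divide $[0,T]$ into $4K$ equal intervals. On each, let $w^{(0)}(t)$ be the exact solution at the left endpoint. Its residual is at most $2/(4K)=1/(2K)$.

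For each $t$, apply Newton steps with target $m(t)$. By (4), the iterate $w^{(i)}(t)$ has residual at most $2^{-2^i}/K$, and all its masses are positive. Take $\tilde w=w^{(j)}$, where $j=\lceil\log_2\log_2(1/\eta)\rceil\ge2$.

*Types are sign conditions.* Each cell is defined by $K+3$ linear inequalities in $x$. Their normals are fixed and their constant terms are affine in $w$. The $3\times3$ determinant of the coefficients of any three of them is thus affine in $w$.

The signs of these determinants tell, for any two non-parallel constraint lines, which constraints their intersection point satisfies and which are tight there. They therefore determine the type. Over all cells there are at most $H=10K^4$ such affine functions. In particular, a straight path of potentials with positive masses changes type $O(K^4)$ times.

*Counting intervals.* Suppose that on some interval $w^{(i)}=P/R$, where $P$ is a vector of polynomials, $R$ is a polynomial without zeros there, and all degrees are at most $D_i$. Initially $D_0=0$.

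Substitute $P/R$ into the $H$ affine functions, and split the interval at the zeros of those that do not vanish identically. This gives at most $2HD_i+1$ subintervals, counting single points. On each the type is constant, so $L$ is affine and $M$ is quadratic in $w$, as in Appendix A.5.

Delete the coordinate $K$, and put

$$\tilde L=R\,L(P/R),\qquad \tilde\delta=R^2\big(m(t)-M(P/R)\big).$$

These are polynomial, of degrees at most $D_i$ and $2D_i+1$. The matrix $\tilde L$ is invertible on the subinterval, because the graph is connected. By Cramer's rule,

$$w^{(i+1)}=\frac{P\det\tilde L+\operatorname{adj}(\tilde L)\,\tilde\delta}{R\det\tilde L}.$$

So we may take $D_{i+1}=KD_i+1$, which gives $D_i\le K^i$. After splitting once more for $w^{(j)}$, the number of intervals is at most

$$4K\prod_{i=0}^{j}\big(20K^{4+i}+1\big)=K^{O(j^2)}.$$

Finally, a pattern that is $\eta$-stable at time $t$ equals $G(M(\tilde w(t)))\cap F$. This takes one value on each interval, which proves the last assertion. □
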